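# Clearing Financial Networks with Two Reference Banks: From One CDS Debtor to Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Clearing a financial network with credit default swaps (CDSes) is intractable, and it stays so when one well-capitalised bank is the debtor of every CDS. The published reductions use an unbounded number of reference banks. We ask what a central debtor achieves when the swaps are written on only one or two banks. For non-degenerate networks with proportional payments and no default costs, we prove the following.

1. Exact clearing is PPAD-complete with two reference banks that have two CDS debtors each. Four CDS contracts suffice.
2. Exact clearing takes polynomial time if there are at most two reference banks and one of them has a single CDS debtor. That debtor may default, and the other reference bank may have any number of debtors.
3. With one reference bank and positive external assets, deciding whether some clearing vector reaches a given value of a linear objective takes polynomial time for one CDS debtor. It is NP-complete for two.

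## 1 Introduction

Does it matter who sells credit protection? Can a regulator clear a market in which all swaps refer to the same two distressed institutions? If a central seller helps, is this because it is safe or because it is alone? We study these questions through the *clearing problem*, which asks for the fraction of its liabilities that each bank of a financial network can pay.

Eisenberg and Noe [EN01] solved this problem in polynomial time for debt contracts. Schuldenzucker, Seuken and Battiston [SSB17] studied it with credit default swaps, whose liabilities depend on the recovery rate of a third party, the *reference bank*. They proved that approximate clearing is PPAD-complete. Since hardness survives when counterparty risk is ignored, they attributed it to the dependence on reference banks.

Ioannidis, de Keijzer and Ventre [IKV23] considered a *central CDS debtor*, one bank that writes every swap and can always pay. Their hardness result survives this restriction too, and their polynomial-time algorithm also needs every swap to be covered by a debt. One may therefore doubt that a central debtor alone ever makes a hard clearing problem easy.

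**Contribution.** We show that it does, in networks with two reference banks, and we identify the number of debtors at which the complexity changes.

> **Main Theorem 1 (informal).** Exact clearing is PPAD-complete with two reference banks, two CDS debtors for each, and four CDS contracts in total.

Earlier reductions spend new swaps on each gate of a circuit. With four swaps, the computation has to be done by debt contracts, which only transmit losses monotonically and convexly. Two defaulting debtors of the same reference bank supply one missing ingredient, a concave parabola. We show that debts can fold this parabola into exponentially many arches, read the binary digits of its argument, and evaluate a Boolean formula on them. Accuracy is lost at every gate, so the method handles formulas and not general circuits. We therefore also prove that a planar fixed point problem given by formulas is PPAD-hard.

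> **Main Theorem 2 (informal).** With at most two reference banks, an exact clearing vector can be computed in polynomial time if one of them has a single CDS debtor, or has only debtors whose external assets cover all their potential liabilities.

The central-debtor case is piecewise linear and is the easy end of this theorem. In general the equations are nonlinear and their solutions can be irrational. The key fact is that, as the swaps of a single debtor on one reference bank are gradually activated, every bank changes its solvency status at most twice.

> **Main Theorem 3 (informal).** With one reference bank, some clearing vector can always be found in polynomial time. If all external assets are positive, the decision version of optimising a linear objective over clearing vectors is in P for one CDS debtor and NP-complete for two.

**Significance of our results.** For two reference banks we obtain a dichotomy in the number of debtors per reference bank. To our knowledge, it is the first setting in which the possibility that CDS debtors default separates polynomial time from PPAD-completeness. It also separates the two features of a central debtor. Here either safety or uniqueness suffices, and it is needed for only one of the two reference banks.

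**Related Work.** Exact clearing with CDSes is FIXP-complete [IKV22]. That proof already uses defaulting debtors to multiply recovery rates, as we do. The inapproximability bound of [IKV23] was improved by Dohn, Hansen and Klinkby [DHK24], who also proved $\exists\mathbb R$-completeness results. Čertík [Č26] determined the thresholds for weak approximation, about $0.2712$ in general and $0.1607$ for fully funded debtors. Thus funding was known to improve the achievable constant error, although both classes are hard for small errors. Papp and Wattenhofer [PW20] showed that choosing among clearing vectors is NP-hard. In these reductions the number of reference banks grows with the instance.

Planar fixed point problems are PPAD-hard by Chen and Deng [CD09], and Mehta [Meh14] used this to prove hardness of games of constant rank. We borrow several other ideas:

- drawing paths in a displacement field, and planar bisection by a boundary count [HPV89];
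- making computations local by recording them in vertex names [Rub16];
- sampling at shifted points [DGP09];
- the linearising substitution of fractional programming [CC62].

Our debt circuits are input convex neural networks [AXK17] with additional concave inputs. Their repeated folding resembles the sawtooth construction of [Tel16], which uses negative weights that are unavailable here.

## 2 Preliminaries

**Financial Networks.** We use the model of [SSB17, IKV23] without default costs. A network $\mathcal F=(N,e,c)$ has $n$ banks, and bank $i$ has external assets $e_i\ge0$. A debt contract obliges $i$ to pay $c_{i,j}\ge 0$ to $j$. A CDS with debtor $i$, creditor $j$ and reference bank $R$ obliges $i$ to pay $(1-r_R)c_{i,j}^R$, where $c_{i,j}^R\ge0$ is its notional and $r_R\in[0,1]$ is the recovery rate of $R$. The banks in a contract are distinct. All data are rational, and $|\mathcal F|$ is their bit length. We call $1-r_i$ the *loss* of bank $i$, and write $y^+=\max\{0,y\}$.

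Throughout, networks are *non-degenerate*: every reference bank owes a debt, and every CDS debtor owes a debt or has positive external assets.

**Payments.** Banks pay proportionally. Their liabilities and assets are
$$l_{i,j}(r)=c_{i,j}+\sum_R(1-r_R)c_{i,j}^R,\qquad l_i(r)=\sum_j l_{i,j}(r),\qquad a_i(r)=e_i+\sum_j r_jl_{j,i}(r).$$

**Definition 1 (CRRV).** A vector $r\in[0,1]^n$ is a *clearing recovery rate vector* if $r_i=\min\{1,a_i(r)/l_i(r)\}$ whenever $l_i(r)>0$, and $r_i=1$ otherwise. Its *default set* is $\{i:r_i<1\}$.

**Definition 2 (Simple reference bank).** The *CDS debtors of $R$* are the debtors of the CDSes with reference bank $R$. A bank is *funded* if its external assets are at least the sum of the notionals of all contracts it owes. A reference bank is *simple* if it has only one CDS debtor, or if all its CDS debtors are funded.

Under the central CDS debtor property of [IKV23], every reference bank is simple for both reasons.

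**Definition 3 (The problems).** CDS-CLEARING asks for an exact CRRV. Each coordinate is a real algebraic number, given by an integer polynomial and an isolating interval. CDS-SELECTION takes a network with all $e_i>0$, a rational linear function $f$ and a rational $\gamma$. It asks whether some CRRV satisfies $f(r)\ge\gamma$.

Membership of CDS-CLEARING in PPAD means a polynomial-time reduction to END-OF-LINE. We use the following standard result, together with polynomial-time isolation of the real roots of univariate integer polynomials.

**Theorem 1 ([BPR06, Chapters 11 and 14]).** *Fix $d$. Given a first-order formula over the reals with at most $d$ free and bound variables in total, an equivalent quantifier-free formula can be computed in time polynomial in its length, its degrees and the bit length of its integer coefficients.*

## 3 Intractability with two reference banks

We first present the problem from which we reduce. We then evaluate its formulas with a restricted kind of circuit, and simulate that circuit by a financial network.

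### 3.1 The FORMULA-MIRANDA problem

Our Boolean formulas have negations and binary gates, and $|\sigma|$ is the number of leaves of $\sigma$. Let $M=2^m\ge4$. A formula on $2m$ bits is a function on the grid $\{0,\dots,M-1\}^2$. A *block* is a set $p+\{0,1\}^2$ contained in this grid.

**Definition 4 (FORMULA-MIRANDA).** An instance consists of formulas $\sigma_1,\sigma_2$ such that, for $h=1,2$,
$$\sigma_h(p)=1\ \text{ if }p_h\le1,\qquad \sigma_h(p)=0\ \text{ if }p_h\ge M-2. \tag{1}$$
A solution is a block on which neither formula is constant.

Condition (1) can be enforced syntactically. The next lemma is proved in Appendix A.

**Lemma 1.** *FORMULA-MIRANDA is PPAD-hard.*

### 3.2 Reducing FORMULA-MIRANDA to CDS-CLEARING

**Positive circuits.** A *positive circuit* in real variables $t_1,\dots,t_k$ starts from rational constants and the functions
$$t_h,\qquad -t_h,\qquad -t_h^2\qquad(h=1,\dots,k).$$
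Its gates add two values, multiply a value by a nonnegative rational, or take the positive part of a value. Translating a variable preserves this form, since $-(t_h+c)^2=-t_h^2-2ct_h-c^2$ and both signs of $t_h$ are available.

**Reading digits.** For $P>0$ and real $\tau$, let $d$ be the distance from $\tau$ to $P\mathbb Z$. Put
$$Q_P(\tau)=-d^2,\qquad A_P(\tau)=d(P-d)=\tfrac{P^2}{4}-\left(\tfrac P2-d\right)^2.$$
The graph of $A_P$ is a row of parabolic arches of width $P$. Below, a condition in square brackets has value $1$ if it holds and $0$ otherwise.

**Claim 1.** *Let $0\le j<m$ and $b\in\{0,1\}$. A positive circuit with $O(m)$ gates computes, on $[0,M]$, the function*
$$\beta_{j,b}(\tau)=4A_1(\tau)\cdot[\text{bit } j\text{ of }\lfloor\tau\rfloor\text{ equals }b].$$

*Proof.* The distance from $\tau$ to $(P/2)\mathbb Z$ is $\min\{d,P/2-d\}$. Hence
$$A_{P/2}=\tfrac12(A_P+Q_P),\qquad Q_{P/2}=\left(Q_P+\tfrac{P^2}{16}\right)^++\left(A_P-\tfrac{3P^2}{16}\right)^+-\tfrac{P^2}{16}. \tag{2}$$
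Both sides of the first identity equal $d(P/2-d)$. In the second, the two brackets are $P^2/16-d^2$ and $P^2/16-(P/2-d)^2$. The one with the smaller distance is nonnegative and the other is nonpositive.

On $[0,2M]$ we have $Q_{4M}(\tau)=-\tau^2$ and $A_{4M}(\tau)=4M\tau-\tau^2$. So (2) computes $Q_P$ and $A_P$ on this interval for all $P=4M,2M,\dots,1$, with $O(m)$ gates.

Let $U$ be the set on which bit $j$ of $\lfloor\tau\rfloor$ equals $b$, and first take $P=2^j$. Then $U$ consists of the intervals of length $P$ centred at $c+2P\mathbb Z$, where $c=bP+P/2$. Therefore
$$[\tau\in U]\,A_P(\tau)=\left(\tfrac{P^2}{4}+Q_{2P}(\tau-c+2P)\right)^+.$$
The argument $\tau-c+2P$ lies in $[0,2M]$, so a translated copy of the previous circuit computes this function.

Finally, (2) and the inequality $Q_P\le0$ give, for every $P$,
$$[\tau\in U]\,A_{P/2}=\tfrac12\big([\tau\in U]\,A_P+Q_P\big)^+.$$
Apply this identity $j$ times and multiply by $4$. ∎

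**Evaluating formulas.** For $\tau\in[0,M)^k$, let $p=\lfloor\tau\rfloor$ and
$$\delta(\tau)=\max_h\big(2(\tau_h-p_h)-1\big)^2.$$
This quantity vanishes at the centre of each unit cell.

**Claim 2.** *For every formula $\sigma$ on the bits of $p$, one can construct in polynomial time a positive circuit with outputs $E_\sigma^0,E_\sigma^1$ such that*
$$0\le E_\sigma^b(\tau)\le[\sigma(p)=b],\qquad E_\sigma^{\sigma(p)}(\tau)\ge1-|\sigma|\,\delta(\tau).$$
*Both outputs vanish at the integer points of $[0,M]^k$.*

*Proof.* For a leaf that reads bit $j$ of $p_h$, take $E^b=\beta_{j,b}(\tau_h)$. The assertions hold because $4A_1(\tau_h)=1-(2(\tau_h-p_h)-1)^2$. For a negation, exchange the two outputs. For a binary gate $\sigma=\psi\circ\chi$, put
$$E_\sigma^b=\sum_{(b',b''):\ b'\circ b''=b}\big(E_\psi^{b'}+E_\chi^{b''}-1\big)^+.$$
By induction, a term vanishes unless $(b',b'')=(\psi(p),\chi(p))$. That term lies between $1-(|\psi|+|\chi|)\delta(\tau)$ and $1$. At integer points all terms vanish. ∎

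Claim 2 gives a useful lower bound only near the centres of cells. Polynomially many translates cover the rest.

**Claim 3.** *For every formula $\sigma$ on $2m$ bits, one can construct in polynomial time a positive circuit with output $\Psi\ge0$ such that, for all $t\in[0,M-1)^2$:*

1. *if $\sigma=0$ on the block $\lfloor t\rfloor+\{0,1\}^2$, then $\Psi(t)=0$;*
2. *if $\sigma=1$ on this block, then $\Psi(t)\ge M$.*

*Proof.* Let $q=2|\sigma|$ and
$$\Psi(t)=2M\sum_{\phi\in\{0,1/q,\dots,(q-1)/q\}^2}E_\sigma^1(t+\phi).$$
Every point $\lfloor t+\phi\rfloor$ belongs to the block, which proves Statement 1. For some $\phi$, both coordinates of $t+\phi$ have fractional part within $1/(2q)$ of $1/2$. Then $\delta(t+\phi)\le1/q^2$. Under the hypothesis of Statement 2, this gives $E^1_\sigma(t+\phi)\ge1-|\sigma|/q^2\ge1/2$. ∎

**Circuit simulation.** Each variable of a positive circuit costs one reference bank and two swaps. The gates use debt contracts only.

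**Lemma 2.** *Let $T>0$ be rational, and consider a positive circuit in $k$ variables whose outputs $\Psi_1,\dots,\Psi_k$ are nonnegative on $[0,T)^k$. One can construct in polynomial time a network with positive external assets and $k$ reference banks, each with two CDS contracts, whose CRRVs are in bijection with the solutions $t\in[0,T)^k$ of*
$$t_h=T\,\frac{\Psi_h(t)}{1+\Psi_h(t)}\qquad(h=1,\dots,k). \tag{3}$$
*Under this bijection, a designated bank $S_h$ has loss $t_h/T$. The graph of debtor-to-creditor arcs is acyclic.*

*Proof.* There is a sink bank with external assets $1$ and no liabilities. We prescribe the total debt of every other bank. Whatever part of that debt is not assigned below is owed to the sink.

*Variables.* For each $h$, create the following three banks. The reference bank $R_h$ and the notional $\Lambda_h$ are chosen at the end.

| Bank | External assets | Total debt | Claim held | CDS owed, with reference $R_h$ |
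|---|---|---|---|---|
| $S_h$ | $1$ | $1$ | none | notional $\Lambda_h$, to $H_h$ |
| $H_h$ | $1$ | $2$ | the CDS of $S_h$ | none |
| $S'_h$ | $1/2$ | $1$ | a debt of $1/2$ from $S_h$ | notional $\Lambda_h$, to the sink |

Let $z_h=\Lambda_h(1-r_{R_h})$ be the liability of each of the two swaps, and let $u_h=z_h/(1+z_h)\in[0,1)$. Bank $S_h$ has recovery rate $1/(1+z_h)=1-u_h$, so it pays $u_h$ to $H_h$. Bank $S'_h$ has assets $1-u_h/2$ and liabilities $1+z_h$, so its recovery rate is $(1-u_h/2)(1-u_h)$. The losses of $S_h,H_h,S'_h$ are thus
$$y=u_h,\qquad y'=\frac{1-u_h}{2},\qquad y''=\frac{3u_h-u_h^2}{2}.$$
With $t_h=Tu_h$, we obtain
$$t_h=Ty,\qquad -t_h=T(2y'-1),\qquad -t_h^2=T^2(2y''+6y'-3).$$
Every loss appears here with a nonnegative coefficient.

*Gates.* Substitute these expressions into the circuit, give each output its own final positive-part gate, and merge the linear gates. The circuit becomes a list $y_1,\dots,y_L$. Its first $3k$ entries are the losses above, and the others satisfy
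$$y_i=\Big(b_i+\sum_{j<i}w_{ij}y_j\Big)^+,\qquad w_{ij}\ge0.$$
The coefficients have polynomial bit length. Let $W\ge1$ bound their absolute values, and put $\eta=1/(4LW)$. Set $\theta_i=1$ for $i\le3k$ and $\theta_i=\eta^i$ otherwise.

Number the banks in the table $1,\dots,3k$, in the order of the list. For each $i>3k$, create a bank $i$ with total debt $1$, and set
$$c_{j,i}=w_{ij}\theta_i/\theta_j\quad(j<i),\qquad e_i=1-\theta_ib_i-\sum_{j<i}c_{j,i}.$$
Every new notional is at most $1/(4L)$. Each bank therefore owes at most $1/4$ to gate banks, which fits within its prescribed debt. Also $e_i\ge1/2$.

The clearing condition for bank $i$ reads
$$1-r_i=(1-a_i(r))^+=\Big(\theta_ib_i+\sum_{j<i}c_{j,i}(1-r_j)\Big)^+.$$
By induction, its loss is $\theta_iy_i$.

*Feedback.* Let $R_h$ be the bank of the output $\Psi_h$, and let $\Lambda_h=1/\theta_{R_h}$. In every CRRV we then have $z_h=\Psi_h(t)$, which is (3), and $t$ determines the whole vector.

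Conversely, let $t$ solve (3). Fix the swap liabilities at $z_h=\Psi_h(t)$ and clear the resulting acyclic network in topological order. By the calculation above, $R_h$ has loss $\theta_{R_h}\Psi_h(t)$. The liabilities we fixed are therefore the true ones, and the vector is a CRRV. ∎

**The reduction.** It remains to combine the pieces.

**Theorem 2.** *CDS-CLEARING is PPAD-hard for networks with two reference banks and two CDS contracts on each. This holds even if all external assets are positive and the graph of debtor-to-creditor arcs is acyclic.*

*Proof.* Given an instance $\sigma_1,\sigma_2$ of FORMULA-MIRANDA, construct $\Psi_1,\Psi_2$ by Claim 3 and apply Lemma 2 with $T=M-1$. A CRRV yields a solution $t$ of (3), from which we compute the block $B=\lfloor t\rfloor+\{0,1\}^2$ in polynomial time. Fix $h\in\{1,2\}$.

- If $\sigma_h=0$ on $B$, then $\Psi_h(t)=0$, so $t_h=0$. Condition (1) now says that $\sigma_h=1$ on $B$.
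- If $\sigma_h=1$ on $B$, then $\Psi_h(t)\ge M$, so $t_h>M-2$. Condition (1) now says that $\sigma_h=0$ on $B$.

Both cases are contradictory. Hence $B$ is a solution, and Lemma 1 completes the proof. ∎

## 4 The (in)tractability of special debtor structures

We first show that, for a fixed number of reference banks, exact clearing reduces to an approximate fixed point problem of that dimension. We then solve this problem in the plane when one reference bank is simple. Finally we turn to optimisation.

### 4.1 Frozen networks and exact solutions

Let $R_1,\dots,R_k$ be the reference banks, with $k$ fixed. Take $x\in[0,1]^k$ and $\nu\ge0$ such that $e_i+\nu>0$ for all $i$. The *frozen network* at $(x,\nu)$ has external assets $e_i+\nu$ and only debts, namely
$$\ell_{i,j}(x)=c_{i,j}+\sum_hx_hc_{i,j}^{R_h},\qquad \ell_i(x)=\sum_j\ell_{i,j}(x).$$
Call $r\in[0,1]^n$ *feasible* if
$$r_i\ell_i(x)\le e_i+\nu+\sum_jr_j\ell_{j,i}(x)\qquad\text{for all }i. \tag{4}$$
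A vector clears the frozen network exactly when it is feasible and (4) is tight for every $i$ with $r_i<1$. Let $C\ge1$ bound the sum of all CDS notionals.

**Lemma 3.** *The frozen network has a unique clearing vector $\rho(x,\nu)$. It is positive, dominates every feasible vector, and is computable in polynomial time for rational $x,\nu$. Moreover,*
$$\|\rho(x,\nu)-\rho(x',\nu)\|_\infty\le\frac{C\,\|x-x'\|_\infty}{\min_i(e_i+\nu)}.$$

*Proof.* Eisenberg and Noe [EN01] show that every debt network has a clearing vector $\rho$ and compute one in polynomial time. It is positive because all external assets are.

Let $r$ be feasible, and suppose that $\lambda=\max_jr_j/\rho_j$ exceeds $1$ and is attained at $i$. Then $\rho_i<1$, so
$$r_i\ell_i=\lambda\Big(e_i+\nu+\sum_j\rho_j\ell_{j,i}\Big)>e_i+\nu+\sum_jr_j\ell_{j,i}.$$
This contradiction proves domination, and hence uniqueness.

Let $\kappa$ be the right-hand side of the asserted bound. We may assume $\kappa<1$. The vector $(1-\kappa)\rho(x,\nu)$ satisfies each inequality (4) with slack at least $\kappa(e_i+\nu)\ge C\|x-x'\|_\infty$. Replacing $x$ by $x'$ changes the slack by at most $C\|x-x'\|_\infty$, so the vector stays feasible. Thus $\rho(x',\nu)\ge(1-\kappa)\rho(x,\nu)$, and the bound follows by symmetry. ∎

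For $D\subseteq N$, let $Z_D$ be the set of pairs $(x,\nu)$ for which $\rho(x,\nu)$ equals $1$ outside $D$ and makes (4) tight on $D$. Every pair belongs to $Z_D$ for its own default set $D$. By Lemma 3, the slice of $Z_D$ at a fixed $\nu$ is compact.

**Lemma 4.** *Given $D$, one can compute in time polynomial in $|\mathcal F|$ a quantifier-free description of $Z_D$, and rational functions of $(x,\nu)$ that agree with $\rho$ on $Z_D$. All degrees are $O(n)$.*

*Proof.* Set $r_i=1$ outside $D$, and regard the tight inequalities on $D$ as a linear system in $(r_i)_{i\in D}$. At a point of $Z_D$, every $i\in D$ satisfies
$$\rho_i\ell_i-\sum_{j\in D}\rho_j\ell_{j,i}\ge e_i+\nu>0.$$
Multiplying column $j$ by $\rho_j>0$ thus makes the matrix strictly diagonally dominant, so it is nonsingular.

Conversely, if the matrix is nonsingular and the solution is feasible, then that solution clears the frozen network and equals $\rho$. Cramer's rule expresses these conditions through determinants of order at most $n$, whose entries are affine in $k+1$ variables. They can be computed by interpolation in polynomial time. ∎

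Define $g_h(x,\nu)=1-\rho_{R_h}(x,\nu)$. If all $e_i$ are positive, the CRRVs of $\mathcal F$ are exactly the vectors $\rho(x,0)$ with $g(x,0)=x$. The next lemma also covers zero external assets.

**Lemma 5.** *For each fixed $k$ there is a polynomial $\pi$ with the following property. Put $\mu=2^{-\pi(|\mathcal F|)}$. From any rational $\tilde x\in[0,1]^k$ with $\|g(\tilde x,\mu)-\tilde x\|_\infty\le\mu$, an exact CRRV can be computed in polynomial time.*

*Proof.* For each $D$, consider
$$Y_D=\{(x,\nu)\in Z_D:\ 0<\nu\le1,\ \|g(x,\nu)-x\|_\infty\le\nu\}.$$
By Lemma 4 and Theorem 1, its projection to the $\nu$-axis is described by the signs of nonzero integer polynomials. Their degrees and bit lengths have a polynomial bound that does not depend on $D$. By Cauchy's root bound, we can choose $\pi$ so that none of them has a root in $(0,\mu]$.

Now let $D$ be the default set of $\rho(\tilde x,\mu)$. The projection of $Y_D$ contains $\mu$, so it contains $(0,\mu]$. For $\nu$ in this interval, let $x(\nu)$ be the lexicographically least point of the nonempty compact slice of $Y_D$.

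The functions $x(\nu)$ and $\rho(x(\nu),\nu)$ are bounded and semialgebraic. They therefore have limits $x^*$ and $r^*$ as $\nu\downarrow0$. By Lemma 4, each $r_i^*$ is defined by a first-order formula of polynomial size and degree with $O(k)$ variables. Theorem 1 and root isolation compute it.

In the limit, $x_h^*=1-r^*_{R_h}$. Also, (4) holds at $(x^*,0)$ and is tight on $D$, and $r_i^*=1$ outside $D$. So Definition 1 holds at every bank with positive liabilities. A bank with no liabilities pays nothing, and by non-degeneracy it is not a reference bank. Resetting its rate to $1$ affects no other bank and yields a CRRV. ∎

**Corollary 1.** *For every fixed number of reference banks, CDS-CLEARING is in PPAD. For the networks of Theorem 2, even finding the default set of some CRRV is PPAD-hard.*

*Proof.* The map $g(\cdot,\mu)$ sends the cube to itself, is computable in polynomial time, and has Lipschitz constant $C/\mu=2^{\mathrm{poly}(|\mathcal F|)}$. For such maps, finding a point that moves by at most an error given in binary is in PPAD [EY10, Proposition 2.2]. Now apply Lemma 5.

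For the second statement, let $D$ be the default set of a CRRV. The set of $x$ with $(x,0)\in Z_D$ and $g(x,0)=x$ is nonempty and compact. By Lemma 4 and Theorem 1, we can compute $\rho(x,0)$ at its lexicographically least point in polynomial time. This vector is a CRRV. ∎

### 4.2 Positive results for a simple reference bank

Two debtors produced exponentially many arches along a line. One debtor cannot do so.

**Lemma 6.** *Suppose that $R_1$ is simple, and fix rational $\nu,x_2,\dots,x_k$. As $x_1$ ranges over $[0,1]$, at most $2n+1$ default sets occur. One can compute in polynomial time at most $2n+1$ sets $D$ such that the sets $Z_D$ cover this segment.*

*Proof.* Let $r,r'$ be the frozen clearing vectors at $x_1=\xi$ and $x_1=\xi'$. Since $R_1$ is simple, all its CDS debtors have a common recovery rate $s>0$ in $r$ and a common rate $s'>0$ in $r'$. In the funded case, both rates are $1$. For $\lambda\in[0,1]$, put
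$$r^\lambda=(1-\lambda)r+\lambda r',\qquad \xi^\lambda=\frac{(1-\lambda)s\xi+\lambda s'\xi'}{(1-\lambda)s+\lambda s'}.$$

The parameter $x_1$ enters (4) only through the products $r_Sx_1$, where $S$ is a CDS debtor of $R_1$. The inequalities are linear in the rates and these products. By construction,
$$r_S^\lambda\xi^\lambda=(1-\lambda)r_S\xi+\lambda r'_S\xi'.$$
Hence $r^\lambda$ is feasible at $x_1=\xi^\lambda$.

As $\lambda$ varies, $\xi^\lambda$ takes every value between $\xi$ and $\xi'$. By the domination in Lemma 3, a bank that is solvent at both ends is solvent in between. Each bank is thus solvent on an interval, and at most $2n+1$ default sets occur.

To compute the cover, start with an empty list. While some point of the segment is uncovered, choose a rational uncovered point, compute its default set $D$, and add $D$ to the list. The uncovered part is relatively open, and Lemma 4 describes it by univariate polynomials of polynomial size. Root isolation therefore tests whether it is empty, and otherwise finds a rational point of polynomial bit length in it. Every round adds a new default set, so there are at most $2n+1$ rounds. ∎

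**Theorem 3.** *CDS-CLEARING can be solved in polynomial time for networks with at most one reference bank, and for networks with two reference banks of which at least one is simple.*

*Proof.* Without reference banks, use [EN01]. Otherwise take $\mu$ from Lemma 5, let $G=\lceil2C/\mu^2\rceil$, and consider the grid of mesh $1/G$ in $[0,1]^k$.

Give a grid point the sign $s_h=+$ if $g_h(x,\mu)\ge x_h$ and $x_h<1$, and the sign $s_h=-$ otherwise. Then $s_h=+$ where $x_h=0$, and $s_h=-$ where $x_h=1$. A minus sign always implies $g_h\le x_h$. If $s_h$ takes both values on the corners of a grid cell, Lemma 3 gives, throughout the cell,
$$|g_h(x,\mu)-x_h|\le(C/\mu+1)/G\le\mu.$$
By Lemma 5, it suffices to find a cell on which no $s_h$ is constant. For $k=1$, binary search does so.

Let $k=2$, with $R_1$ simple. A *row* consists of the grid points with a given value of $x_2$. Lemmas 4 and 6, followed by root isolation, split any given row into polynomially many runs on which $(s_1,s_2)$ is constant. This takes polynomial time.

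Call a grid edge a *door* if its endpoints differ in $s_1$ and both have $s_2=+$. The doors in a row can be counted from its runs. The bottom row has an odd number of doors, and the top row has none.

> **Algorithm 1.**
> 1. By binary search, find two consecutive rows whose numbers of doors have different parity.
> 2. In the strip between them, find a cell with an odd number of doors.
> 3. Apply Lemma 5 to a corner of that cell.

The two end edges of the strip are not doors, because $s_1$ is constant on each. Every other edge joining the two rows belongs to two cells. Summing the door counts over all cells of the strip therefore gives an odd number, so the cell in Step 2 exists.

One of its two horizontal edges joins different runs. Otherwise neither horizontal edge would be a door, and the two vertical edges would both be doors or both not be. Hence Step 2 has only polynomially many candidates.

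The cell has a door, so $s_1$ is not constant on it. If $s_2$ were constant, it would equal $+$. The doors would then be the changes of $s_1$ around a four-cycle, whose number is even. So $s_2$ is not constant either, and Step 3 is valid. ∎

Theorems 2 and 3 and Corollary 1 give the dichotomy.

**Corollary 2.** *Fix $d_1,d_2\in\{1,2,\dots\}\cup\{\infty\}$. Consider the networks with two reference banks in which $R_h$ has at most $d_h$ CDS debtors. On this class, CDS-CLEARING is solvable in polynomial time if $\min\{d_1,d_2\}=1$, and is PPAD-complete otherwise.*

With two reference banks and at most three CDS contracts, one reference bank is simple. So the four contracts of Theorem 2 cannot be reduced to three on two reference banks, unless every problem in PPAD is solvable in polynomial time.

### 4.3 Optimising over clearing vectors with one reference bank

For central CDS debtors, [IKV23] optimises a linear objective over all CRRVs in exponential time. For the corresponding decision problem, the step from one debtor to two already matters with a single reference bank.

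**Theorem 4.** *Consider networks with positive external assets and one reference bank.*

1. *If the reference bank is simple, CDS-SELECTION is in P.*
2. *In general it is NP-complete, even with two CDS contracts. For every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish such networks with a unique CRRV, in which a given bank is solvent, from those having a CRRV in which that bank has recovery rate below $\epsilon$.*

*Proof.* For a given $D$, Lemma 4 and Theorem 1 decide in polynomial time whether some $x$ satisfies
$$(x,0)\in Z_D,\qquad g(x,0)=x,\qquad f(\rho(x,0))\ge\gamma.$$
Guessing $D$ proves membership in NP. Trying the sets supplied by Lemma 6 proves Statement 1.

For hardness, let $\chi$ be an instance of SAT and choose $j\ge1$ with $2^{-j}\le\epsilon$. Let $m$ be $j$ plus the number of variables of $\chi$, and let $M=2^m$. Let $\sigma$ assert that the leading $j$ bits of $p\in\{0,\dots,M-1\}$ are $1$ and that the remaining bits satisfy $\chi$. Apply Lemma 2 with $k=1$, $T=M$ and $\Psi=2M E_\sigma^1$.

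If $\chi$ is unsatisfiable, Claim 2 gives $\Psi=0$ on $[0,M)$. The only solution of (3) is $t=0$, at which $S_1$ is solvent.

If $\sigma(p)=1$, then $\Psi(p+1/2)=2M$. At this point the right-hand side of (3) exceeds $M-1/2\ge p+1/2$. At $t=p+1$ it is zero. By continuity, (3) has a solution $t\in(p+1/2,p+1)$. Since $p\ge M(1-2^{-j})$, the corresponding CRRV has $r_{S_1}=1-t/M<\epsilon$.

Taking $\epsilon=1/2$, $f(r)=-r_{S_1}$ and $\gamma=-1/2$ shows that CDS-SELECTION is NP-hard. ∎

## 5 Discussion and Future work

When swaps are written on two banks, a central debtor makes the difference between polynomial time and PPAD-completeness. It does so even if it can default, because one recovery rate multiplying all the swaps on a reference bank can be linearised. A second defaulting debtor introduces curvature, which ordinary debts turn into computation.

Our reductions use notionals of exponentially different sizes and concern exact clearing vectors. They make no claim about weak approximation with a constant error. Two questions remain. Theorem 2 uses four distinct debtor banks, and we do not know whether two banks that each write swaps on both reference banks suffice. We also do not know whether the algorithms extend to default costs, under which the frozen clearing vector need not be continuous.

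## A Omitted Proofs

*Proof of Lemma 1.* We reduce from the PPAD-complete problem END-OF-LINE [DGP09]. Two Boolean circuits define a directed graph on bit strings. There is an arc $u\to v$ when $u\ne v$, $\mathrm{succ}(u)=v$ and $\mathrm{pred}(v)=u$. Vertex $0$ has an outgoing arc and no incoming arc. The task is to find another vertex whose in-degree and out-degree differ.

**Names.** Take a circuit of fan-in at most two that computes $\mathrm{succ}(u)$, $\mathrm{pred}(u)$, and two bits telling whether $u$ has an outgoing and an incoming arc. Let the *name* $\alpha(u)$ be the integer whose binary expansion consists of $01$, then $u$, then the values of all gates in topological order. If names have $\kappa$ bits and $K=2^\kappa$, then $K/4\le\alpha(u)<K/2$.

Two tasks have circuits of logarithmic depth.

(a) *Given $a$, decide whether it is a name, and if so read off its vertex and the circuit's outputs.* The test is a conjunction of conditions on at most three bits each.

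(b) *Given $a$ and a vertex $v$, compare $a$ with $\alpha(v)$.* Form a string $w$ that starts with $01$ and $v$. In the position of each gate, put the result of applying that gate to the bits of $a$ in its input positions. If $a$ agrees with $\alpha(v)$ before some position, then $w$ agrees with $\alpha(v)$ at that position. So $a$ first differs from $w$ exactly where it first differs from $\alpha(v)$, if anywhere. It therefore suffices to compare $a$ with $w$.

**A planar flow.** For each arc $u\to v$, send one unit of flow along the lattice path
$$(\alpha(u),\alpha(u))\to(\alpha(v),\alpha(u))\to(\alpha(v),\alpha(v)).$$
Send another unit along $(-1,0)\to(\alpha(0),0)\to(\alpha(0),\alpha(0))$. Paths may cross. Each row and each column contains at most one segment, so the signed flow on every edge lies in $\{-1,0,1\}$.

Call a point of $\{0,\dots,K\}^2$ *balanced* if flow is conserved there. The unbalanced points are exactly the points $(\alpha(u),\alpha(u))$ for which $u$ is a solution.

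If $b=\alpha(u)$ and $u\to v$ is an arc, the flow from $(a,b)$ to $(a+1,b)$ is $[\alpha(u)\le a]-[\alpha(v)\le a]$. In row $0$ it is $[-1\le a<\alpha(0)]$, and in the remaining rows it is zero. Columns are treated in the same way, using incoming arcs and the initial path. By (a) and (b), the flow on a given edge is computable in logarithmic depth.

**An angle.** Consider the closed unit square centred at a balanced point. Let $f_W,f_E$ be the rightward flows on the edges west and east of that point. Let $f_S,f_N$ be the upward flows on the edges south and north of it. Since $f_W+f_S=f_E+f_N$, we can assign integers to the corners of the square so that
$$\omega_{NW}-\omega_{SW}=f_W,\quad \omega_{NE}-\omega_{SE}=f_E,\quad \omega_{SW}-\omega_{SE}=f_S,\quad \omega_{NW}-\omega_{NE}=f_N.$$
They are unique up to a common integer. Interpolate them bilinearly and reduce modulo $1$.

On a side shared by two such squares, both interpolants are linear, with integer end values and the same increment. At corners, all values are $0$ modulo $1$. We thus obtain a continuous map $\vartheta$ from the union of the balanced squares to $\mathbb R/\mathbb Z$. Within each square, its partial derivatives have absolute value at most $1$.

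Near the boundary of $[0,K]^2$, the map is explicit:

- $\vartheta(x,y)=0$ if $x\ge K-1/2$ or $y\ge K-1/2$;
- $\vartheta(x,y)=\min\{1,1/2+y\}$ if $x\le1/2$;
- $\vartheta(x,y)=(1/2+y)\min\{1,(\alpha(0)+1/2-x)^+\}$ if $y\le1/2$.

**The formulas.** Let $M=32K$. For a grid point $p$, take the lattice point nearest to $p/32$, rounding ties upwards. If it is balanced, put
$$\sigma_1(p)=\big[\tfrac38\le\vartheta(p/32)<\tfrac78\big],\qquad \sigma_2(p)=\big[\tfrac18\le\vartheta(p/32)<\tfrac58\big],$$
with $\vartheta$ represented in $[0,1)$. Otherwise put both values equal to $0$. Finally, overwrite the values prescribed by (1).

Before overwriting, the two values depend only on four edge flows and the last five bits of each coordinate. Adding constants and comparing integers take logarithmic depth. So $\sigma_1$ and $\sigma_2$ have circuits of fan-in two and logarithmic depth, which we unfold into formulas in polynomial time.

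**Correctness.** Let $p+\{0,1\}^2$ be a solution block, and let $J=(p+[0,1]^2)/32$. Suppose that $J$ meets only balanced squares. Then $\vartheta(J)$ is an arc of length at most $1/16$. We consider four cases, each under the assumption that the earlier ones do not apply.

1. *Some $p_h\ge M-3$.* Then $\vartheta=0$ on $J$, so $\sigma_h=0$ on the block.
2. *$p_1\le1$.* Here $\vartheta=\min\{1,1/2+y\}$. A point of the block with $\sigma_1=0$ must have $y\ge3/8$. Hence $y\ge11/32$ on $J$, and $\sigma_2=0$ on the block.
3. *$p_2\le1$.* Here $\vartheta$ takes values in $[0,9/16]$. A point of the block with $\sigma_2=0$ must have $\vartheta<1/8$. Hence $\vartheta<3/16$ on $J$, and $\sigma_1=0$ on the block.
4. *Otherwise.* No value on the block was overwritten. The arc $\vartheta(J)$ must contain one of $3/8,7/8$ and one of $1/8,5/8$. It then has length at least $1/4$.

Every case is contradictory. So $J$ meets the square of an unbalanced point. Checking the at most four squares that $J$ meets yields a solution of END-OF-LINE. ∎
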